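\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=9in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\EQ}{\mathbf{e}_q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\title[A Short Proof of the Optimality of Refraction Strategies]{A Short Proof of the Optimality of Refraction Strategies for Spectrally Negative L\'evy Processes with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the problem of steering a spectrally negative L\'evy process downward at a bounded rate, with a running cost and a proportional cost of control. Hern\'andez-Hern\'andez, P\'erez and Yamazaki showed that a refraction strategy is optimal. We give a short proof of their theorem, with their threshold and under their assumptions: the running cost is convex and grows at most polynomially, the jumps have an exponential moment, and in the bounded variation case the drift exceeds the maximal rate. Optimality follows from the tangent inequality for the running cost and a comparison of two paths. The value function is never computed or differentiated.

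\medskip
\noindent\textbf{Key words:} stochastic control; refracted L\'evy processes; convexity; coupling
\end{abstract}

\maketitle

\section{Introduction}

We consider a controller who may lower a spectrally negative L\'evy process at any rate in $[0,\delta]$. She pays a convex running cost $h$ of the state and a price $\beta$ per unit of control, both discounted. The \emph{refraction strategy} at level $b$ uses the full rate above $b$ and is idle otherwise. Hern\'andez-Hern\'andez, P\'erez and Yamazaki \cite[Theorem 4.1]{HPY} proved, under Assumptions \ref{assump_X} and \ref{assump_h} below, that this strategy is optimal when $b$ is a root of an explicit function $I$, with $b=\pm\infty$ if there is no root. Our aim is to give a short proof of this theorem.

The controlled process is the refracted L\'evy process of Kyprianou and Loeffen \cite{KL}, whose fluctuation identities were applied to the dividend problem in \cite{KLP}. The proof in \cite{HPY} builds on these identities. It writes the expected cost with scale functions, differentiates it, proves that it is smooth and convex at the candidate threshold, and verifies a variational inequality, from which optimality follows by It\^o's formula. Noba, P\'erez and Yamazaki \cite{NPY} later treated processes with two-sided jumps and continuously differentiable $h$. They replace the scale function calculus by a pathwise analysis along sequences of stopping times, and keep the smoothness and verification steps. In both papers, most of the work concerns the derivatives of the candidate value function.

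The proof given here does not need these derivatives. It has three steps.
\begin{enumerate}
\item We compute the law of the refracted process at an exponential time, for the single case in which it starts at the threshold. This shows that $I(b)=0$ exactly when the expected discounted integral of $h'$ along this process equals $\beta$.
\item The tangent inequality for $h$ bounds the excess cost of any competing strategy from below by an integral over the times $s$ at which it deviates from refraction.
\item For each $s$, we compare the refracted path after time $s$ with a path restarted at the threshold. The two paths stay ordered, and their order matches the sign of the deviation. By (1), the integrand in (2) is then nonnegative.
\end{enumerate}

Each ingredient has a precedent. Step (2) is the sufficiency argument of the stochastic maximum principle for convex problems; see Bismut \cite{Bismut} and Cadenillas and Karatzas \cite{CK}. The probabilistic description of the threshold and the ordering of refracted paths appear in both \cite{HPY} and \cite{NPY}, and our proof of the ordering adapts the uniqueness argument in \cite[Proposition 15]{KL}. The law in step (1) can be read off from the resolvent formula \cite[Theorem 6(iv)]{KL}, which Zhou and Wu \cite{ZW} expressed through Wiener--Hopf factors. We derive it directly by the classical Wiener--Hopf technique. The contribution of this note is to combine steps (2) and (3), which removes all analysis of the value function. We use no lemma of \cite{HPY} or \cite{NPY}, and the only fact we quote about refracted processes is that they exist.

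Section \ref{section_model} sets up the problem. Section \ref{section_refraction} introduces refraction strategies and the candidate threshold $b^*$. Section \ref{section_optimality} proves optimality, and Appendix \ref{appendix_law} contains the computation for step (1).

\section{Mathematical Model}\label{section_model}

Let $X$ be a L\'evy process with no positive jumps, such that $-X$ is not a subordinator. It starts at $x$ under $\p_x$, we put $\p=\p_0$, and $(\mathcal F_t)_{t\ge0}$ is its natural filtration. We have $\E[\e^{\theta X_t}]=\e^{t\psi(\theta)}$, where
\[
\psi(\theta)=\gamma\theta+\frac{\sigma^2}{2}\theta^2+\int_{(-\infty,0)}\big(\e^{\theta z}-1-\theta z\one_{\{z>-1\}}\big)\,\nu(\mathrm{d}z),\qquad \re\theta\ge0.
\]

Fix $q>0$, $\delta>0$, $\beta\in\R$ and $h:\R\to\R$. The set $\Pi_\delta$ of strategies consists of all progressively measurable processes $\ell$ with values in $[0,\delta]$. The controlled process, its expected cost and the value function are
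\[
U^\ell_t:=X_t-\int_0^t\ell_s\diff s,\qquad
v_\ell(x):=\E_x\Big[\int_0^\infty\e^{-qt}\big(h(U^\ell_t)+\beta\ell_t\big)\diff t\Big],\qquad
v(x):=\inf_{\ell\in\Pi_\delta}v_\ell(x).
\]
The hypotheses of \cite{HPY}, which we adopt throughout, are as follows.

\begin{assump}\label{assump_X}
\begin{enumerate}
\item If $X$ has bounded variation, then $\gamma-\int_{(-1,0)}z\,\nu(\mathrm{d}z)>\delta$.
\item $\int_{(-\infty,-1]}\e^{\bar\theta|z|}\,\nu(\mathrm{d}z)<\infty$ for some $\bar\theta>0$.
\end{enumerate}
\end{assump}

\begin{assump}\label{assump_h}
The function $h$ is convex, and there are $k_1,k_2>0$ and $N\in\mathbb N$ with $h(y)\le k_1+k_2|y|^N$ for all large $|y|$.
\end{assump}

Put $Y_t:=X_t-\delta t$, so that $Y\le U^\ell\le X$ for every $\ell$. By Assumption \ref{assump_X}(1), $-Y$ is not a subordinator either.

We write $h'$ for the right derivative of $h$. Both $|h|$ and $|h'|$ grow at most polynomially, because $h$ has an affine minorant and $h(y)-h(y-1)\le h'(y)\le h(y+1)-h(y)$. By Assumption \ref{assump_X}(2), the cumulants of $X_t-X_0$ are finite. They are linear in $t$, so the moments of $X_t$ are polynomials in $t$. Hence
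\begin{equation}\label{integrability}
\E_x\Big[\int_0^\infty\e^{-qt}(1+t)\sup_{Y_t\le y\le X_t}\big(|h(y)|+|h'(y)|\big)\diff t\Big]<\infty,\qquad x\in\R.
\end{equation}
In particular, every $v_\ell$ is finite.

\section{Refraction Strategies}\label{section_refraction}

By \cite[Theorem 1]{KL}, under Assumption \ref{assump_X}(1) the equation
\begin{equation}\label{sde}
U^b_t=X_t-\delta\int_0^t\one_{\{U^b_s>b\}}\diff s,\qquad t\ge0,
\end{equation}
has a unique strong solution for every $b\in\R$ and every starting point. For $b=\pm\infty$ the solutions are $U^\infty=X$ and $U^{-\infty}=Y$. The refraction strategy at $b\in[-\infty,\infty]$ is $\ell^b_t:=\delta\one_{\{U^b_t>b\}}$, and we set $v_b:=v_{\ell^b}$.

On a bounded time interval, $\ell^b\equiv0$ once $b$ exceeds the supremum of $X$, and $\ell^b\equiv\delta$ once $b$ is below the infimum of $Y$. By \eqref{integrability} and dominated convergence, $v_{\pm\infty}=\lim_{b\to\pm\infty}v_b$, in agreement with the definition in \cite{HPY}.

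\subsection{Scale functions and Wiener--Hopf factors}
Let $\Phi$ and $\varphi$ be the unique positive solutions of
\[
\psi(\Phi)=q\qquad\text{and}\qquad\psi(\varphi)-\delta\varphi=q.
\]
The scale function $W^{(q)}$ is the continuous function on $[0,\infty)$ with Laplace transform $1/(\psi(\theta)-q)$, $\theta>\Phi$. Put $\Theta^{(q)}(z):=W^{(q)\prime}(z+)-\Phi W^{(q)}(z)$ for $z>0$.

Let $\EQ$ be an exponential time of rate $q$, independent of $X$. With $\underline X$ and $\underline Y$ the running infima, define $G_X(\theta):=\E[\exp(\theta\underline X_{\EQ})]$ and $G_Y(\theta):=\E[\exp(\theta\underline Y_{\EQ})]$. We need two standard facts from \cite[Chapter 8]{Kyprianou}. The first is the formula for the Wiener--Hopf factors:
\begin{equation}\label{wh}
\big(q-\psi(\theta)\big)G_X(\theta)=q\Big(1-\frac\theta\Phi\Big),\qquad
\big(q-\psi(\theta)+\delta\theta\big)G_Y(\theta)=q\Big(1-\frac\theta\varphi\Big).
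\end{equation}
It holds for $\theta\ge0$, and so for $\re\theta\ge0$ by analyticity and continuity. The second is its inverted form:
\begin{equation}\label{inf_density}
\p\{-\underline X_{\EQ}\in\mathrm{d}z\}=\frac q\Phi\,\Theta^{(q)}(z)\diff z,\qquad z>0.
\end{equation}

\subsection{First order condition}
The threshold in \cite{HPY} is defined through
\begin{equation}\label{def_I}
\begin{split}
I(b):={}&\frac{\varphi-\Phi}{\varphi}\int_0^\infty h'(y+b)\,\e^{-\varphi y}\diff y\\
&+\delta\int_{-\infty}^0h'(y+b)\int_0^\infty\e^{-\varphi z}\Theta^{(q)}(z-y)\diff z\diff y-\frac{\delta\Phi}{\varphi}\,\beta,\qquad b\in\R.
\end{split}
\end{equation}
We relate $I$ to the marginal running cost at the threshold,
\[
\rho(b):=\E_b\Big[\int_0^\infty\e^{-qt}h'(U^b_t)\diff t\Big]=\frac1q\,\E\big[h'(b+U^0_{\EQ})\big],\qquad b\in\R,
\]
which is finite by \eqref{integrability}. The link is the following lemma, proved in Appendix \ref{appendix_law}.

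\begin{lemma}\label{lemma_law}
Under $\p$, the variable $U^0_{\EQ}$ has the law of $\xi+\underline X_{\EQ}$, where $\xi$ is exponential with rate $\varphi$ and independent of $\underline X_{\EQ}$.
\end{lemma}

\begin{proposition}\label{prop_I}
For all $b\in\R$, we have $I(b)=\dfrac{\delta\Phi}{\varphi}\big(\rho(b)-\beta\big)$.
\end{proposition}

\begin{proof}
By Lemma \ref{lemma_law}, $U^0_{\EQ}$ has the density $f(y)=\varphi\,\E[\exp(-\varphi(y-\underline X_{\EQ}));\,\underline X_{\EQ}<y]$. From \eqref{wh} at $\theta=\varphi$ and from \eqref{inf_density}, respectively,
\begin{align*}
f(y)&=\varphi\,G_X(\varphi)\,\e^{-\varphi y}=\frac{q(\varphi-\Phi)}{\delta\Phi}\,\e^{-\varphi y},&&y>0,\\
f(y)&=\frac{q\varphi}{\Phi}\int_0^\infty\e^{-\varphi z}\Theta^{(q)}(z-y)\diff z,&&y<0.
\end{align*}
Substitute these into $\rho(b)=q^{-1}\int_\R h'(y+b)f(y)\diff y$ and compare with \eqref{def_I}.
\end{proof}

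\subsection{Candidate threshold}
The function $h'$ is nondecreasing, with at most countably many jumps, and $U^0_{\EQ}$ has a density. Hence $\rho$ is nondecreasing and, by dominated convergence, continuous. Monotone convergence gives $\rho(\pm\infty)=h'(\pm\infty)/q$.

We call $b^*\in[-\infty,\infty]$ a \emph{candidate threshold} if one of the following holds, where the equivalences come from Proposition \ref{prop_I}:
\begin{enumerate}
\item[(a)] $b^*\in\R$ and $I(b^*)=0$, or equivalently $\rho(b^*)=\beta$;
\item[(b)] $b^*=\infty$ and $I(\infty)\le0$, or equivalently $h'\le q\beta$ on $\R$;
\item[(c)] $b^*=-\infty$ and $I(-\infty)\ge0$, or equivalently $h'\ge q\beta$ on $\R$.
\end{enumerate}
A candidate exists by the intermediate value theorem. Every choice of $b^*$ made in \cite{HPY} is a candidate, including the arbitrary choice when $I\equiv0$.

\section{Verification of optimality}\label{section_optimality}

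\subsection{Comparison lemma}
Two refracted paths with the same driving increments keep their initial order.

\begin{lemma}\label{lemma_comparison}
Let $b\in\R$, and let $w,u_1,u_2$ be c\`adl\`ag functions such that
\[
u_i(t)=u_i(0)+w(t)-\delta\int_0^t\one_{\{u_i(r)>b\}}\diff r,\qquad t\ge0,\quad i=1,2.
\]
If $u_1(0)\le u_2(0)$, then $u_1(t)\le u_2(t)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The difference $u:=u_1-u_2$ is Lipschitz and $u(0)^+=0$. Therefore
\[
\big(u(t)^+\big)^2=-2\delta\int_0^tu(r)^+\big(\one_{\{u_1(r)>b\}}-\one_{\{u_2(r)>b\}}\big)\diff r\le0.\qedhere
\]
\end{proof}

\subsection{Optimality of $v_{b^*}$}
We can now prove \cite[Theorem 4.1]{HPY}.

\begin{theorem}\label{main}
Under Assumptions \ref{assump_X} and \ref{assump_h}, let $b^*$ be any candidate threshold. Then $v_{b^*}(x)\le v_\ell(x)$ for all $\ell\in\Pi_\delta$ and $x\in\R$. Thus $\ell^{b^*}$ is optimal and $v=v_{b^*}$.
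\end{theorem}

\begin{proof}
Fix $x$ and $\ell$, and write
\[
U:=U^{b^*},\qquad a_s:=\ell^{b^*}_s-\ell_s,\qquad D_s:=\int_0^\infty\e^{-qt}h'(U_{s+t})\diff t.
\]
Since $U^\ell_t-U_t=\int_0^ta_s\diff s$, the tangent inequality $h(U^\ell_t)-h(U_t)\ge h'(U_t)(U^\ell_t-U_t)$ gives
\begin{equation}\label{tangent}
\begin{split}
v_\ell(x)-v_{b^*}(x)&\ge\E_x\Big[\int_0^\infty\e^{-qt}\Big(h'(U_t)\int_0^ta_s\diff s-\beta a_t\Big)\diff t\Big]\\
&=\int_0^\infty\e^{-qs}\,\E_x\big[a_s(D_s-\beta)\big]\diff s.
\end{split}
\end{equation}
The equality is Fubini's theorem, which applies by \eqref{integrability} and $|a_s|\le\delta$. It remains to show that $\E_x[a_s(D_s-\beta)]\ge0$ for each fixed $s\ge0$.

(i) Let $b^*\in\R$. Let $\widehat U$ be the process refracted at $b^*$ and driven by $(b^*+X_{s+t}-X_s)_{t\ge0}$. Being a strong solution, $\widehat U$ is independent of $\mathcal F_s$, and it has the law of $U^{b^*}$ under $\p_{b^*}$. Apply Lemma \ref{lemma_comparison} to $U_{s+\cdot}$ and $\widehat U$, with $w(t)=X_{s+t}-X_s$:
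\begin{itemize}
\item on $\{U_s>b^*\}$, we have $a_s=\delta-\ell_s\ge0$ and $U_{s+t}\ge\widehat U_t$ for all $t$;
\item on $\{U_s\le b^*\}$, we have $a_s=-\ell_s\le0$ and $U_{s+t}\le\widehat U_t$ for all $t$.
\end{itemize}
As $h'$ is nondecreasing, $a_sh'(U_{s+t})\ge a_sh'(\widehat U_t)$ in both cases. Since $a_s$ is $\mathcal F_s$-measurable,
\[
\E_x\big[a_s(D_s-\beta)\big]\ge\E_x\Big[a_s\Big(\int_0^\infty\e^{-qt}h'(\widehat U_t)\diff t-\beta\Big)\Big]=\E_x[a_s]\,\big(\rho(b^*)-\beta\big)=0.
\]

(ii) If $b^*=\infty$, then $a_s\le0$, and $D_s\le\beta$ by (b). If $b^*=-\infty$, then $a_s\ge0$, and $D_s\ge\beta$ by (c). Either way $a_s(D_s-\beta)\ge0$.
\end{proof}

We close with two remarks on the argument.
\begin{enumerate}
\item The convexity of $v$, a step in the earlier proofs, is now a consequence. Starting the competitor at $y$ instead of $x$ adds $(y-x)\E_x[D_0]$ to the right side of \eqref{tangent}. Taking the infimum over $\ell$ gives
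\[
v(y)\ge v(x)+(y-x)\,\E_x\Big[\int_0^\infty\e^{-qt}h'(U^{b^*}_t)\diff t\Big],\qquad x,y\in\R.
\]
\item This section does not use the absence of positive jumps. Let $X$ be any L\'evy process for which \eqref{integrability} holds and \eqref{sde} has a strong solution from every starting point. The same proof shows that $\ell^b$ is optimal whenever $\rho(b)=\beta$. No smoothness hypothesis such as \cite[Assumption 4.1]{NPY} is required.
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lemma_law}}\label{appendix_law}

We work under $\p$. Put $Z:=U^0_{\EQ}$ and
\[
A(\theta):=\E[\e^{\theta Z};Z\le0]\quad(\re\theta\ge0),\qquad
B(\theta):=\E[\e^{\theta Z};Z>0]\quad(\re\theta\le0).
\]
Each of $A$, $B$, $G_Y$ and $\psi$ is continuous on its closed half-plane and analytic in the interior. The first three have modulus at most $1$.

(i) \emph{An identity on the imaginary axis.} For $\theta\in\mathrm{i}\R$, write $\e^{-qt+\theta U^0_t}=M_tC_t$. Here $M_t:=\e^{\theta X_t-\psi(\theta)t}$ is a martingale and $C_t:=\exp\int_0^t(\psi(\theta)-q-\theta\ell^0_s)\diff s$ is adapted and absolutely continuous. The processes $M$ and $C'$ are bounded on bounded time intervals, and $\E[M_tC'_s]=\E[M_sC'_s]$ for $s\le t$. Hence
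\[
\E\big[\e^{-qt+\theta U^0_t}\big]=1+\int_0^t\e^{-qs}\,\E\big[\e^{\theta U^0_s}\big(\psi(\theta)-q-\theta\ell^0_s\big)\big]\diff s.
\]
Letting $t\to\infty$ and multiplying by $q$, we obtain
\begin{equation}\label{AB}
\big(q-\psi(\theta)\big)\big(A(\theta)+B(\theta)\big)=q-\delta\theta B(\theta),\qquad\theta\in\mathrm{i}\R.
\end{equation}

(ii) \emph{The form of $B$.} Add $\delta\theta(A(\theta)+B(\theta))$ to both sides of \eqref{AB} and multiply by $G_Y(\theta)/q$. By \eqref{wh}, the result is
\[
\Big(1-\frac\theta\varphi\Big)B(\theta)=G_Y(\theta)\Big(1+\frac{\delta\theta}{q}A(\theta)\Big)-\Big(1-\frac\theta\varphi\Big)A(\theta),\qquad\theta\in\mathrm{i}\R.
\]
The left side is analytic in the left half-plane and the right side in the right half-plane. Both are continuous up to the axis and are $O(1+|\theta|)$. By Morera's theorem they form one entire function, which is affine by Liouville's theorem. Its slope is zero, because $B(\theta)\to0$ as $\theta\to-\infty$. So $(1-\theta/\varphi)B(\theta)=c$ for a constant $c$.

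(iii) \emph{The transform of $Z$.} Put $F(\theta):=(1-\theta/\varphi)A(\theta)+c$ for $\re\theta\ge0$. On the imaginary axis, $F(\theta)=(1-\theta/\varphi)\E[\e^{\theta Z}]$, and multiplying \eqref{AB} by $1-\theta/\varphi$ gives
\begin{equation}\label{eq_F}
\big(q-\psi(\theta)\big)F(\theta)=q-\Big(\frac q\varphi+\delta c\Big)\theta.
\end{equation}
This identity extends to $\re\theta\ge0$. Indeed, the difference of its two sides, continued by zero to the left half-plane, is entire by Morera's theorem and therefore vanishes.

The left side of \eqref{eq_F} is zero at $\theta=\Phi$. So the right side must be $q(1-\theta/\Phi)$, which equals $(q-\psi(\theta))G_X(\theta)$ by \eqref{wh}. On the imaginary axis $\re\psi\le0<q$, so we may cancel $q-\psi(\theta)$ and get $F=G_X$ there. That is,
\[
\E[\e^{\theta Z}]=\frac{\varphi}{\varphi-\theta}\,G_X(\theta),\qquad\theta\in\mathrm{i}\R,
\]
and the right side is the characteristic function of $\xi+\underline X_{\EQ}$. \qed

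\begin{thebibliography}{9}

\bibitem{Bismut}
J.-M. Bismut.
Conjugate convex functions in optimal stochastic control.
\emph{J. Math. Anal. Appl.}, 44:384--404, 1973.

\bibitem{CK}
A. Cadenillas and I. Karatzas.
The stochastic maximum principle for linear, convex optimal control with random coefficients.
\emph{SIAM J. Control Optim.}, 33(2):590--624, 1995.

\bibitem{HPY}
D. Hern\'andez-Hern\'andez, J.-L. P\'erez, and K. Yamazaki.
Optimality of refraction strategies for spectrally negative L\'evy processes.
arXiv:1504.03496, 2015.

\bibitem{Kyprianou}
A. E. Kyprianou.
\emph{Introductory Lectures on Fluctuations of L\'evy Processes with Applications}.
Springer, Berlin, 2006.

\bibitem{KL}
A. E. Kyprianou and R. L. Loeffen.
Refracted L\'evy processes.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 46:24--44, 2010. Numbering as in arXiv:0801.4655.

\bibitem{KLP}
A. E. Kyprianou, R. Loeffen, and J.-L. P\'erez.
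Optimal control with absolutely continuous strategies for spectrally negative L\'evy processes.
arXiv:1008.2363, 2010.

\bibitem{NPY}
K. Noba, J.-L. P\'erez, and K. Yamazaki.
Refraction strategies in stochastic control: optimality for a general L\'evy process model.
arXiv:2308.08183, 2023.

\bibitem{ZW}
J. Zhou and L. Wu.
A note on refracted L\'evy processes without positive jumps.
arXiv:1603.04944, 2016.

\end{thebibliography}

\end{document}
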